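\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\gs}{gs}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\slo}{\underline{\sigma}}
\newcommand{\shi}{\overline{\sigma}}

\title{A Short Proof of Structured Ill-Conditioning\\
for Condensed Interior-Point Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condensed-space interior-point methods factorize a matrix whose condition number can grow without bound near a solution. Pacaud, Shin, Montoison, Schanen and Anitescu showed that this matrix has a group of large eigenvalues and a group of eigenvalues of order one, with invariant subspaces close to the row space and the null space of the active Jacobian. Their argument relies on a perturbation theorem for invariant subspaces. We give a short, self-contained proof that needs no such theorem. One comparison of quadratic forms locates all the eigenvalues, and one Gram--Schmidt orthonormalization produces the bases of both subspaces. The proof also gives the order of each eigenvalue, and it uses neither the centrality conditions nor the Lipschitz continuity of the Hessian.
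\end{abstract}

\section{Introduction}

Interior-point methods (IPMs) spend most of their time solving indefinite Karush--Kuhn--Tucker (KKT) systems, and the pivoting these systems require is hard to carry out on a GPU. The condensed-space methods HyKKT~\cite{golub2003,regev2023} and LiftedKKT~\cite{shin2023} work instead with a positive definite matrix, which becomes ill-conditioned as the iterates converge. The error analysis of Pacaud et al.~\cite{pacaud2024} explains why little accuracy is lost. It is built on their main theorem, ``Properties of $K_\gamma$''~\cite[\S4.2.1]{pacaud2024}, which describes the eigenvalues and the invariant subspaces of the condensed matrix $K_\gamma$. Our purpose is to prove that theorem as directly as possible. Three lines of earlier work are relevant.

\paragraph{Ill-conditioning in barrier methods.}
The separation of the spectrum into two groups goes back to Lootsma~\cite{lootsma1969} and Murray~\cite{murray1971}. M.~H.~Wright extended it to a region around the barrier trajectory~\cite{wright1994} and to the primal-dual condensed matrix~\cite{wright1998}, and S.~J.~Wright analyzed finite-precision effects under centrality conditions~\cite{wright2001}. The theorem in~\cite{pacaud2024} adds a penalty term for the equality constraints. Its proof imports estimates on the iterates from~\cite{wright2001}, together with two perturbation results~\cite[Lemma~3.1 and Theorem~3.1]{wright1998}.

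\paragraph{Perturbation of invariant subspaces.}
The second of those results belongs to the theory in~\cite[Chapter~V]{stewart1990}, where the perturbed subspace is constructed by solving a quadratic matrix equation. For symmetric matrices, the shortest standard alternative we know combines Weyl's inequality, the $\sin\Theta$ theorem of Davis and Kahan~\cite{davis1970}, and an alignment of bases through principal angles; see~\cite[Theorem~2]{yu2015} and~\cite[Lemma~2.1]{teng2023}. We compare our proof with both routes in \S\ref{sec:discussion}. Eigenspaces of matrices with a large penalty parameter are also studied in~\cite{grubisic2010} by relative perturbation theory.

\paragraph{Quadratic forms and orthogonal factorizations.}
The tools we use are classical. The lemma of Finsler~\cite{finsler1937} and Debreu~\cite{debreu1952} underlies augmented Lagrangian methods. It appears in~\cite[\S3.1]{pacaud2024} to justify the Cholesky factorization, though not in the proof of the theorem. Our comparison of eigenvalues is the argument behind Ostrowski's quantitative law of inertia~\cite{ostrowski1959}, and quadratic-form estimates for other IPM matrices are given in~\cite{greif2014}. The Lipschitz behavior of the QR factorization is well known~\cite{stewart1977}, and continuous null-space bases are built from QR factorizations in~\cite{coleman1984,gill1985}.

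\subsection{Contributions}
What we contribute is a way of combining these tools that removes the need for subspace perturbation theory.
\begin{enumerate}
\item We prove all four assertions of the theorem (Theorem~\ref{thm:main}). The only spectral results we take for granted are the spectral theorem and the min--max formula.
\item The same proof gives the order of every eigenvalue. It applies to every interior iterate near the solution, whether or not the iterate is centered.
\item We make explicit a lower bound on the penalty parameter $\gamma$. The proof in~\cite{pacaud2024} uses such a bound tacitly, and the statement is false without one (\S\ref{sec:gamma}).
\end{enumerate}

\subsection{Notations}
All norms are 2-norms, and $\kappa_2(X)=\|X\|\,\|X^{-1}\|$. For $t>0$, the relations $X=O(t)$ and $X=\Omega(t)$ mean $\|X\|\le bt$ and $\|X\|\ge at$ for positive constants $a,b$, and $X=\Theta(t)$ means both. Constants may depend on the problem and its solution. They never depend on the iterate, on $\gamma$, or on a choice of basis.

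For positive semidefinite matrices, we write $X\asymp X'$ if $aX'\preceq X\preceq bX'$ for positive constants $a,b$. This relation is preserved by sums and by congruences $X\mapsto T^\top XT$. The min--max formula for the $j$th largest eigenvalue,
\[
\lambda_j(X)=\max_{\dim \mathcal{S}=j}\;\min_{u\in \mathcal{S},\,\|u\|=1}u^\top Xu ,
\]
shows that
\begin{equation}\label{eq:minmax}
aX'\preceq X\preceq bX' \quad\Longrightarrow\quad
a\,\lambda_j(X')\le\lambda_j(X)\le b\,\lambda_j(X')\quad\text{for all } j .
\end{equation}
An invariant subspace of a symmetric matrix is \emph{simple} if the restrictions of the matrix to that subspace and to its orthogonal complement have no common eigenvalue.

\section{Condensed interior-point methods}
We first recall the setting of~\cite{pacaud2024}, keeping its notation.

\subsection{The nonlinear program and its KKT points}
Let $f:\mathbb{R}^n\to\mathbb{R}$, $g:\mathbb{R}^n\to\mathbb{R}^{m_e}$ and $h:\mathbb{R}^n\to\mathbb{R}^{m_i}$ be twice continuously differentiable, with $m_i\ge1$. Consider the problem
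\[
\min_{x,s}\; f(x)\quad\text{subject to}\quad g(x)=0,\quad h(x)+s=0,\quad s\ge0 .
\]
With $p=(x,s,y,z)$, its Lagrangian is
\[
L(p,v)=f(x)+y^\top g(x)+z^\top\big(h(x)+s\big)-v^\top s .
\]
We fix a KKT point $(p^\star,v^\star)$, so that $\nabla_pL(p^\star,v^\star)=0$, $(s^\star,v^\star)\ge0$, and $s_i^\star v_i^\star=0$ for all $i$. In particular, $z^\star=v^\star$. The active set $\cB=\{i: s_i^\star=0\}$ has $m_a$ elements, its complement is $\cN$, and $\ell:=m_e+m_a$.

\subsection{The condensed matrix}
An \emph{iterate} is a point $(p,v)$ with $(s,v)>0$. Its duality measure $\Xi=s^\top v/m_i$ tends to $0$ as $(p,v)\to(p^\star,v^\star)$. At an iterate, set $W=\nabla^2_{xx}L(p,v)$, $S=\diag(s)$ and $V=\diag(v)$, and let $G$ and $H$ be the Jacobians of $g$ and $h$. For a parameter $\gamma>0$, HyKKT factorizes
\[
K_\gamma=W+H^\top S^{-1}VH+\gamma\,G^\top G .
\]
LiftedKKT works on a relaxed problem with only inequalities, so its matrix is the case $m_e=0$. Grouping the active rows gives
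\begin{equation}\label{eq:K}
K_\gamma=W+H_\cN^\top S_\cN^{-1}V_\cN H_\cN+A^\top DA,\qquad
A=\begin{bmatrix}H_\cB\\ G\end{bmatrix},\quad
D=\begin{bmatrix}S_\cB^{-1}V_\cB&0\\0&\gamma I\end{bmatrix}.
\end{equation}
We call the diagonal entries of $D$ the \emph{weights}, and sort them as $d_1\ge\dots\ge d_\ell$. A subscript $\star$ marks the value of a matrix at $(p^\star,v^\star)$.

\section{Conditioning of the condensed matrix}
We state the hypotheses and two standard facts in \S\ref{sec:prelim}, and prove the theorem in \S\ref{sec:main}. The admissible values of $\gamma$ are examined in \S\ref{sec:gamma}.

\subsection{Regularity conditions and two standard facts}\label{sec:prelim}

\begin{assumption}\label{hyp}
The point $(p^\star,v^\star)$ satisfies:
\begin{itemize}
\item Linear independence (LICQ): $A_\star$ has rank $\ell$;
\item Strict complementarity (SCS): $v_i^\star>0$ for all $i\in\cB$;
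\item Second-order sufficiency (SOSC): $u^\top W_\star u>0$ for all nonzero $u\in\Ker A_\star$.
\end{itemize}
\end{assumption}

As in~\cite[\S4.1]{pacaud2024}, the analysis concerns iterates close to $(p^\star,v^\star)$. That paper also assumes a Lipschitz Hessian and the centrality conditions $\|\nabla_pL\|\le C\,\Xi$ and $s_iv_i\ge\alpha\,\Xi$. We do not need them.

\begin{lemma}[Finsler, Debreu]\label{lem:finsler}
If a symmetric matrix $X$ is positive definite on $\Ker J$, then $X+\rho J^\top J\succ0$ for some $\rho>0$.
\end{lemma}
\begin{proof}
Otherwise there are unit vectors $u_k$ with $u_k^\top Xu_k+k\|Ju_k\|^2\le0$ for $k=1,2,\dots$ Any limit point is a unit vector $u$ with $Ju=0$ and $u^\top Xu\le0$, a contradiction.
\end{proof}

For an invertible $n\times n$ matrix $X$, let $\gs(X)$ be the orthogonal matrix obtained by applying the Gram--Schmidt process to its columns, from left to right.

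\begin{lemma}\label{lem:gs}
If $Q$ is orthogonal and $\|F\|\le\frac12$, then $\|\gs(Q+F)-Q\|\le c_n\|F\|$, where $c_n$ depends only on $n$.
\end{lemma}
\begin{proof}
The matrices $Q+F$ of this form are invertible and make up a compact set. The map $\gs$ is smooth on invertible matrices, since it uses only arithmetic operations and square roots of positive numbers. Its derivative is therefore bounded on that set. As $\gs(Q)=Q$, the mean value inequality on the segment from $Q$ to $Q+F$ gives the claim.
\end{proof}

\subsection{Eigenvalues and invariant subspaces of $K_\gamma$}\label{sec:main}
With $s_{\min}=\min_{i\in\cB}s_i$, define
\[
\slo=\min\Big(\frac1\Xi,\gamma\Big),\qquad \shi=\max\Big(\frac1{s_{\min}},\gamma\Big).
\]
If $m_a=0$, we read $1/s_{\min}$ as $0$. If $m_e=0$, then $\gamma$ does not occur in $K_\gamma$ and is omitted from both formulas.

\begin{theorem}[Properties of $K_\gamma$; cf.~\cite{pacaud2024}]\label{thm:main}
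Under Assumption~\ref{hyp}, there are a neighborhood $\cU$ of $(p^\star,v^\star)$ and a number $\gamma_0>0$ with the following property. For every iterate in $\cU$ and every $\gamma\ge\gamma_0$, the matrix $K_\gamma$ is positive definite. Moreover, if $\lambda_1\ge\dots\ge\lambda_n>0$ are its eigenvalues and $[\,Y\;\;Z\,]$ is any orthogonal matrix with $\range Z=\Ker A$, then:
\begin{enumerate}
\item[(i)] $\lambda_j=\Theta(d_j)$ for $j\le\ell$. In particular, if $\ell>0$, then $\lambda_1=\Theta(\shi)$ and $\lambda_\ell=\Omega(\slo)$.
\item[(ii)] $\lambda_j=\Theta(1)$ for $j>\ell$.
\item[(iii)] $\kappa_2(K_\gamma)=\Theta(\shi)$ whenever $0<\ell<n$.
\item[(iv)] The invariant subspaces belonging to $\lambda_1,\dots,\lambda_\ell$ and to $\lambda_{\ell+1},\dots,\lambda_n$ are simple. They have orthonormal bases $\widetilde Y$ and $\widetilde Z$ with $Y-\widetilde Y=O(\slo^{-1})$ and $Z-\widetilde Z=O(\slo^{-1})$.
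\end{enumerate}
\end{theorem}

\begin{proof}
We can make $\slo$ exceed any given constant by shrinking $\cU$ and increasing $\gamma_0$. For $i\in\cB$, SCS gives $v_i=\Theta(1)$. Since $s_iv_i\le m_i\Xi$, we get $v_i/s_i=\Theta(1/s_i)$ and $1/s_i=\Omega(1/\Xi)$. Hence, if $\ell>0$,
\begin{equation}\label{eq:weights}
d_1=\Theta(\shi),\qquad d_\ell=\Omega(\slo).
\end{equation}

\emph{Eigenvalues.}
By SOSC and Lemma~\ref{lem:finsler}, fix $\rho>0$ with $W_\star+\rho A_\star^\top A_\star\succ0$, and set
\[
M:=W+H_\cN^\top S_\cN^{-1}V_\cN H_\cN+\rho A^\top A .
\]
This matrix does not depend on $\gamma$. It tends to $W_\star+\rho A_\star^\top A_\star$ at the solution, because $s_\cN^\star>0$ and $v_\cN^\star=0$. Thus $M\asymp I$ on a small enough $\cU$, and likewise $AA^\top\asymp I$ by LICQ. By~\eqref{eq:weights} we may assume $D\succeq2\rho I$, so that $D-\rho I\asymp D$. Now~\eqref{eq:K} gives
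\begin{equation}\label{eq:key}
K_\gamma=M+A^\top(D-\rho I)A\;\asymp\;I+A^\top DA .
\end{equation}
The matrix $A^\top DA$ has $n-\ell$ zero eigenvalues, and its other eigenvalues are those of $D^{1/2}AA^\top D^{1/2}\asymp D$. By~\eqref{eq:minmax}, $K_\gamma$ is positive definite, with $\lambda_j=\Theta(1+d_j)=\Theta(d_j)$ for $j\le\ell$ and $\lambda_j=\Theta(1)$ for $j>\ell$. Together with~\eqref{eq:weights}, this proves (i), (ii) and (iii).

\emph{Subspaces.}
Assume $0<\ell<n$, as (iv) is trivial otherwise. For large $\slo$, (i) and (ii) give $\lambda_\ell>\lambda_{\ell+1}$, so the two invariant subspaces are simple. Let $P$ be the orthogonal projector onto the first one; then $\|PK_\gamma^{-1}\|=1/\lambda_\ell$. Since $AZ=0$, we have $K_\gamma Z=MZ$, and therefore
\begin{equation}\label{eq:PZ}
\|PZ\|=\|PK_\gamma^{-1}MZ\|\le\|M\|/\lambda_\ell=O(\slo^{-1}).
\end{equation}
For large $\slo$ this is at most $\frac12$, and Lemma~\ref{lem:gs} gives
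\begin{equation}\label{eq:bases}
[\,\widetilde Z\;\;\widetilde Y\,]:=\gs\big([\,Z-PZ\;\;\;Y\,]\big)=[\,Z\;\;Y\,]+O(\slo^{-1}).
\end{equation}
The $n-\ell$ orthonormal columns of $\widetilde Z$ are combinations of the columns of $Z-PZ$. They lie in $\Ker P$, which has dimension $n-\ell$, so they form a basis of it. The remaining columns $\widetilde Y$ then form a basis of $(\Ker P)^\perp=\range P$. This proves (iv).
\end{proof}

The proof in~\cite{pacaud2024} also relates the small eigenvalues to the reduced Hessian. We did not need that relation, but it follows from the theorem.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, $\widetilde Z^\top K_\gamma\widetilde Z=Z^\top WZ+O(\slo^{-1})$.
\end{corollary}
\begin{proof}
We have $K_\gamma\widetilde Z=O(1)$ by (ii), and $K_\gamma Z=MZ=O(1)$. By (iv),
\[
\widetilde Z^\top K_\gamma\widetilde Z-Z^\top K_\gamma Z
=(\widetilde Z-Z)^\top K_\gamma\widetilde Z+(K_\gamma Z)^\top(\widetilde Z-Z)=O(\slo^{-1}).
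\]
For $i\in\cN$, we have $v_i/s_i\le m_i\Xi/s_i^2=O(\Xi)$. Hence~\eqref{eq:K} gives $Z^\top K_\gamma Z=Z^\top WZ+O(\Xi)$, and $\Xi\le\slo^{-1}$.
\end{proof}

\subsection{Admissible values of $\gamma$}\label{sec:gamma}
The statement in~\cite{pacaud2024} mentions no lower bound on $\gamma$, but its proof needs $A^\top DA$ to dominate the bounded terms in~\eqref{eq:K}. Some lower bound is unavoidable. Consider
\[
\min_{x\in\mathbb{R}^3}\;-\tfrac12x_1^2+\tfrac12x_2^2-x_3\quad\text{subject to}\quad x_1=0,\quad x_3\le0 .
\]
Assumption~\ref{hyp} holds at $x^\star=0$, with $\ell=2$. The iterates $x=(0,0,-\mu)$, $s=\mu$, $y=0$, $z=v=1$ lie on the central path, with $\Xi=\mu$ and
\[
K_\gamma=\diag(\gamma-1,\;1,\;1/\mu).
\]
For $\gamma=1$ this matrix is singular, so (ii) and (iii) fail however small $\mu$ is. For $\gamma=2$ it is positive definite, but $\lambda_\ell=\lambda_{\ell+1}$ when $\mu\le1$.

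Theorem~\ref{thm:main} asks only that $\gamma$ exceed a constant, and imposes no relation between $\gamma$ and $\Xi$. Apart from a possible tie $\lambda_\ell=\lambda_{\ell+1}$, the proof covers every $\gamma$ for which $K_\gamma$ stays uniformly positive definite near the solution. This is the regime in which HyKKT is used.

\begin{proposition}
Let Assumption~\ref{hyp} hold, and let $\gamma_1,c>0$ be such that $K_{\gamma_1}\succeq cI$ along some sequence of iterates converging to $(p^\star,v^\star)$. Then Theorem~\ref{thm:main} holds with $\gamma_0=\gamma_1$, except that the subspaces in (iv) are not simple when $\lambda_\ell=\lambda_{\ell+1}$.
\end{proposition}
\begin{proof}
Let $u\in\Ker H_{\cB,\star}$, and let $u_k$ be its orthogonal projection onto $\Ker H_\cB$ at the $k$th iterate. By LICQ, $u_k\to u$. Passing to the limit in $u_k^\top K_{\gamma_1}u_k\ge c\|u_k\|^2$ shows that $W_\star+\gamma_1G_\star^\top G_\star$ is positive definite on $\Ker H_{\cB,\star}$. Lemma~\ref{lem:finsler} then provides $D_0=\diag(\rho I,\gamma_1I)$ with $W_\star+A_\star^\top D_0A_\star\succ0$.

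Define $M$ with $A^\top D_0A$ in place of $\rho A^\top A$. Near the solution, $M\asymp I\asymp I+A^\top D_0A$, and $D\succeq D_0$ for all $\gamma\ge\gamma_1$. Adding $A^\top(D-D_0)A\succeq0$ yields $K_\gamma\asymp I+A^\top DA$. Assertions (i)--(iii) and the bound~\eqref{eq:PZ} follow as before, with $P$ the projector onto the span of $\ell$ leading orthonormal eigenvectors. If $\|PZ\|\le\frac12$, we use~\eqref{eq:bases}. Otherwise, any orthonormal bases of $\range P$ and $\Ker P$ are within $2\le4\|PZ\|$ of $Y$ and $Z$.
\end{proof}

\subsection{Discussion}\label{sec:discussion}
Both routes recalled in the introduction treat $K_\gamma$ as an $O(1)$ perturbation of the singular matrix $A^\top DA$. Our proof saves work over them in three places.
\begin{enumerate}
\item An $O(1)$ perturbation bound cannot keep the small eigenvalues away from zero, so those routes need a second argument for (ii). The comparison~\eqref{eq:key} is multiplicative. It handles large and small eigenvalues together, before any eigenvector is considered.
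\item No matrix equation has to be analyzed. The bound~\eqref{eq:PZ} is a degenerate case of the $\sin\Theta$ estimate~\cite{davis1970}: because $AZ=0$, the Sylvester equation behind that estimate reduces to $Z=K_\gamma^{-1}MZ$.
\item The $\sin\Theta$ route bounds the angles for each of the two subspaces, and then aligns each basis by a singular value decomposition. In~\eqref{eq:bases}, we estimate nothing about $Y$ and do not project it. Placing it last in the Gram--Schmidt process moves it into the right subspace.
\end{enumerate}
The last shortcut has a small cost: our constant $c_n$ depends on the dimension, whereas alignment through principal angles loses only a factor $\sqrt2$~\cite[Lemma~2.1]{teng2023}. This does not affect the theorem, which concerns a fixed problem both here and in~\cite{pacaud2024}.

\section{Conclusion}
The structured ill-conditioning of the HyKKT and LiftedKKT matrices follows from two facts: $K_\gamma\asymp I+A^\top DA$, and $K_\gamma$ is bounded on $\Ker A$. The first determines the order of all the eigenvalues, and the second then locates both invariant subspaces. Neither depends on centrality, so the description remains valid when the active slacks converge to zero at very different rates.

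\end{document}
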